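# MAX k-SECTION Admits the Exact Frieze–Jerrum Ratio for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of dividing the vertices of a weighted graph into $k$ blocks of equal size so that the edges between blocks have the greatest possible weight. For every sufficiently large fixed $k$ and every fixed $\varepsilon>0$, we give a randomised polynomial-time algorithm with performance ratio $\alpha_k-\varepsilon$. Here $\alpha_k$ is the exact ratio of the Frieze–Jerrum algorithm for MAX $k$-CUT, in which block sizes are unrestricted. Thus, for large $k$, balance costs nothing in that guarantee, not even in lower-order terms. The main tool is a Gaussian rounding whose marginals are affine in those of the relaxation and which retains the ratio $\alpha_k$ on every edge.

## 1 Introduction

Frieze and Jerrum [6] carried the semidefinite method of Goemans and Williamson [8] in two directions: to partitions with more than two blocks, and to partitions with two blocks of equal size. They were unable to do both at once. This paper concerns the combined problem.

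Let $V=\{1,\dots,n\}$, and let $w_{ij}=w_{ji}\ge0$ be weights. We describe a partition by a colouring $\chi:V\to[k]$, and write $w(\chi)$ for the total weight of the pairs $i<j$ with $\chi(i)\ne\chi(j)$. MAX $k$-CUT asks for the maximum of $w(\chi)$. When $k$ divides $n$, the balanced version is

$$\text{MAX }k\text{-SECTION:}\qquad\begin{array}{ll}\text{maximise}&w(\chi)\\ \text{subject to}&|\chi^{-1}(a)|=n/k,\quad\forall a\in[k].\end{array}$$

The algorithm of [6] for MAX $k$-CUT represents the vertices by unit vectors and draws one Gaussian vector for each colour. Each vertex takes the colour with which it has the largest inner product. Let $N_k(\varrho)$ be the probability that two unit vectors with inner product $\varrho$ receive the same colour. For $k\ge3$ the performance ratio is

$$\alpha_k=1-N_k\bigl(-1/(k-1)\bigr).\tag{1}$$

This formula was conjectured by de Klerk, Pasechnik and Warners [13] and proved by García-Soriano and Miyauchi [7]; we take it as the definition of $\alpha_k$. It is shown in [6] that $\alpha_k=1-k^{-1}+(2+o(1))k^{-2}\ln k$.

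No better constant is known. Under the Unique Games Conjecture, a proof of which was recently announced [15], the asymptotic form is best possible, by Khot, Kindler, Mossel and O'Donnell [12]. Isaksson and Mossel [10] showed that $\alpha_k$ itself is then best possible, provided that their standard simplex conjecture holds for negative correlation. Heilman [9] has settled the case $k=3$.

The balanced problem has lagged behind. Frieze and Jerrum obtained the ratio $0.651$ for $k=2$, and for $k\ge3$ could not show that their method beats the ratio $1-k^{-1}$ of a random partition. Andersson [1] achieved $1-k^{-1}+\Theta(k^{-3})$, which to our knowledge remains the best published bound for large $k$. Raghavendra and Tan [16] brought in the Lasserre hierarchy. This led to the ratio $0.8776$ for $k=2$, due to Austrin, Benabbas and Georgiou [2], and to $0.795$ for $k=3$, due to Katzelnick, Pillai, Schwartz and Singh [11]. The corresponding unconstrained ratios are $0.8785\ldots$ and $0.8360\ldots$.

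Must balance cost anything? It was conjectured in [2] that for $k=2$ it does not. However, Brakensiek, Huang, Potechin and Zwick [4] have shown that the approach of [2, 16], which rounds a solution with small global correlation, cannot reach the Goemans–Williamson constant. We show that for large $k$ the same approach can be made lossless.

**Theorem 1** *There is a constant $k_0$ such that, for all $k\ge k_0$ and $\varepsilon>0$, a randomised algorithm running in time $n^{\mathrm{poly}(k/\varepsilon)}$ finds a $k$-section $\chi$ with*
$$\mathbf E(w(\chi))\ge(\alpha_k-\varepsilon)\,w(\chi^*),$$
*where $\chi^*$ is an optimal $k$-section.*

Note that $\varepsilon$ may tend to zero with $k$ held fixed. MAX $k$-CUT reduces to MAX $k$-SECTION by the addition of isolated vertices, so any larger constant would improve on [6] for MAX $k$-CUT itself. Under the hypotheses of [10], Theorem 1 therefore determines the approximation threshold of MAX $k$-SECTION for $k\ge k_0$. We prove no new hardness result. Nor have we computed $k_0$; the value implicit in the proof is very large.

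The theorem rests on a rounding procedure that makes no reference to balance. A *pairwise solution* consists of distributions $\mu_i$ on $[k]$ and $\mu_{ij}$ on $[k]^2$, for $i,j\in V$. We require that $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$, that $\mu_{ii}$ is supported on the diagonal, and that there are vectors $y_{i,a}$ with
$$y_{i,a}\cdot y_{j,b}=\mu_{ij}(a,b)-\mu_i(a)\mu_j(b).$$
Put $q_{ij}=\sum_a\mu_{ij}(a,a)$.

**Theorem 2** *For each $k\ge k_0$ there are a constant $c\in(0,1)$ and an efficient randomised procedure that turns any pairwise solution into a colouring $\chi$ such that, for all $i\ne j$ and all $a$,*

(i) $\Pr(\chi(i)=a)=(1-c)/k+c\,\mu_i(a)$;

(ii) $\Pr(\chi(i)\ne\chi(j))\ge\alpha_k(1-q_{ij})$;

(iii) *the events $\chi(i)=a$ and $\chi(j)=a$ have covariance at most $k\sum_b|y_{i,b}\cdot y_{j,b}|$.*

Part (i) preserves balance in expectation, and part (iii) gives concentration. The difficulty lies in (ii). It holds with equality when $q_{ij}=0$ and both marginals are uniform, so near that point no fixed error, however small, can be tolerated.

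Several ingredients are borrowed. Conditioning to remove global correlation comes from [3, 16], and the linear damping of marginals is used for $k=2$ in [2]. Exponential clocks are a familiar rounding device [5], and clocks coupled through Gaussians appear in Lu's work on noise stability [14]. The new ingredient is to give each vertex a different vector for each colour. These vectors are tuned so that the first-order benefit of negative correlation never decreases when a marginal departs from uniform.

Section 2 proves Theorem 2. Section 3 deduces Theorem 1 and extends it to several balance constraints and to precoloured vertices. As is customary, we ignore the errors of finite-precision arithmetic, which can be absorbed into $\varepsilon$.

## 2 MAX k-CUT with affine marginals

Throughout this section $k$ is sufficiently large. Asymptotic notation refers to $k\to\infty$ unless stated otherwise, and is uniform in all other data. The letter $C$ denotes positive absolute constants.

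Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\phi_r$ be the standard bivariate normal density with correlation $r$, and put
$$K_r(t,t')=\frac{\phi_r(t,t')}{\phi(t)\phi(t')}=\frac1{\sqrt{1-r^2}}\exp\left(\frac{2rtt'-r^2(t^2+t'^2)}{2(1-r^2)}\right).$$
For $\xi>0$ let $t(\xi)=\Phi^{-1}(e^{-\xi})$. The usual tail estimates give
$$t(\xi)^2\le2\xi+2|\ln\xi|,\qquad \phi(t(\xi))\le(1+|t(\xi)|)\,\xi.\tag{2}$$
Also
$$\xi\,\frac{dt}{d\xi}=-\zeta(t),\qquad\text{where }\zeta=-\frac{\Phi\ln\Phi}{\phi}>0.\tag{3}$$
By the expansion of Mills' ratio, $\zeta(t)=O(1/t)$ as $t\to\infty$, and the derivative $t\zeta-1-\ln\Phi$ of $\zeta$ is bounded on $\mathbb R$.

If $X$ is exponential with mean 1 and $m\ge1$ is real, then $M_m=t(X/m)$ has distribution function $\Phi^m$. For integer $m$ this is the law of the maximum of $m$ independent normals. Put $h(m)=\mathbf E M_m$.

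**Lemma 3** (i) *As $m\to\infty$, $h(m)^2=2\ln m-\ln\ln m+O(1)$ and $\mathbf EM_m^2\sim h(m)^2$.*

(ii) *The function $h$ is increasing, and its first two derivatives with respect to $\ln m$ are $O(1/h(m))$ as $m\to\infty$.*

(iii) *If $m,m'\in[k^{0.49},2k]$, $0\le\varrho\le0.9$, and $M=M_m$, $M'=M_{m'}$ are independent, then*
$$\mathbf E K_{-\varrho}(M,M')\le\exp\bigl(-\varrho\, h(m)h(m')\bigr).$$

**Proof** Define $t_0$ by $m(1-\Phi(t_0))=1$, so that $t_0^2=2\ln m-\ln\ln m+O(1)$. Let $D=t_0(t_0-M)$. Since $\phi(t)/(1-\Phi(t))\ge t$,
$$\Pr(D<-y)\le e^{-y}\quad(y\ge0),\qquad\Pr(D>y)\le\exp(-e^{y/2})\quad(0\le y\le t_0^2).$$
On the negative half-line the density of $M$ is at most $m2^{1-m}e^{-mt^2/2}$. Hence $\mathbf ED^2=O(1)$, which gives (i). By (3), the two derivatives in (ii) are $\mathbf E\zeta(M)$ and $O(\mathbf E\zeta(M))$. The same tail bounds give $\mathbf E\zeta(M)=O(1/t_0)$.

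For (iii), let $Z=h(m)h(m')-MM'$ and $U=(M^2+M'^2)/4-2$. The formula for $K$ gives $K_{-\varrho}(M,M')\le\exp(-\varrho MM'-\varrho^2U)$. By Cauchy–Schwarz it suffices to show that $\mathbf Ee^{2\varrho Z}\cdot\mathbf Ee^{-2\varrho^2U}\le1$.

We have $|Z|\le C(1+|D|)(1+|D'|)$, and when $M,M'\ge0$ also $Z\le C+2D_++2D'_+$. This event therefore contributes $O(1)$ to $\mathbf E(Z^2e^{2Z_+})$. The event $M<0$ contributes at most $k^{O(1)}2^{-m}$, because $2|MM'|\le4M^2+M'^2/4$ and the density of $M'$ is at most $m'\phi$. The event $M'<0$ is symmetric. As $\mathbf EZ=0$, it follows that $\mathbf Ee^{2\varrho Z}\le e^{C_1\varrho^2}$ for an absolute constant $C_1\ge1$.

On the other hand $U\ge-2$ and $\Pr(U<C_1)=o(1)$. Hence $\mathbf Ee^{-2\varrho^2U}\le e^{-2C_1\varrho^2}(1+o(\varrho^2))$, and the product is at most 1. $\square$

We now fix the parameters. Let
$$\sigma=\frac1{k-1},\qquad L=h(k)^2,\qquad s=\sigma L,\qquad c=\sqrt{s-s^2/4}.$$
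For $-c\le W\le ck$ let $\theta(W)=h(k/(1+W))/h(k)$. Let $\kappa$ be the derivative of $(1+W)^2\theta(W)^2$ at $W=0$, and put $\lambda=\kappa c\,(k-1)/(k-2)$. By Lemma 3,
$$L\sim2\ln k,\qquad c^2\sim s\sim L/k,\qquad\kappa=2+O(1/L),\qquad\lambda\sim2c.$$
For a vertex $i$ and a colour $a$ write
$$x_{i,a}=k\mu_i(a),\qquad W_{i,a}=c(x_{i,a}-1),\qquad p_{i,a}=\frac{1+W_{i,a}}k,\qquad\Lambda_{i,a}=1+\kappa W_{i,a}.$$
Then $p_{i,a}$ is the probability demanded by Theorem 2(i). Also $p_{i,a}\le2c$ and $1/p_{i,a}\in[k^{0.49},2k]$. Define the concatenated vector
$$v_{i,a}=\frac{\bigl(\sqrt{1-\lambda}\,y_{i,1},\ \dots,\ \sqrt{1-\lambda}\,y_{i,k},\ \sqrt{\lambda k}\,y_{i,a}\bigr)}{\sqrt{(1-1/k)\Lambda_{i,a}}}.$$

**Lemma 4** *We have $|v_{i,a}|\le1$. More precisely, $\sum_b|y_{i,b}|^2\le1-1/k$ and*
$$(1-\lambda)(1-1/k)+\lambda k|y_{i,a}|^2\le(1-1/k)\Lambda_{i,a}.\tag{4}$$

**Proof** The sum equals $1-\sum_b\mu_i(b)^2$. With $x=x_{i,a}$, concavity gives $k|y_{i,a}|^2=x(1-x/k)\le(1-1/k)+(1-2/k)(x-1)$. This is (4), by the choice of $\lambda$. $\square$

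The procedure of Theorem 2 is the following.

**AFFINE-CUT**

Step 1. Form the vectors $v_{i,a}$. Extend each to a unit vector, using an extra coordinate reserved for vertex $i$.

Step 2. Draw independent standard Gaussian vectors $z_1,\dots,z_k$, and put $G_{i,a}=v_{i,a}\cdot z_a$.

Step 3. Let $\chi(i)$ be the colour $a$ that minimises $-\ln\Phi(G_{i,a})/p_{i,a}$.

For fixed $i$, the $k$ quantities compared in Step 3 are independent exponential "clocks" with rates $p_{i,a}$. These rates sum to 1, which proves Theorem 2(i).

Fix two vertices $i\ne j$. We drop the vertex subscripts, marking the quantities that belong to $j$ with a prime. Write $\langle\cdot\rangle$ for the average over the $k$ colours, and let
$$q=q_{ij},\qquad q_a=\mu_{ij}(a,a),\qquad J=\langle xx'\rangle,\qquad\eta=J/k=\sum_a\mu(a)\mu'(a).$$
The pairs $(G_a,G'_a)$ are independent, and the $a$th has correlation $r_a=-\varrho_a+d_a$, where
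$$\varrho_a=\sigma\,\frac{(1-\lambda)J+\lambda x_ax'_a}{\sqrt{\Lambda_a\Lambda'_a}},\qquad d_a=\sigma k\,\frac{(1-\lambda)q+\lambda kq_a}{\sqrt{\Lambda_a\Lambda'_a}}.\tag{5}$$

For arbitrary probability vectors $p,p'$ with entries in $(0,\frac12]$, and arbitrary $r\in[-1,1]^k$, let $F(p,p',r)$ be the probability that Step 3 gives the two vertices the same colour. If $p,p'$ are uniform and every $r_a$ equals $\varrho$, then $F=N_k(\varrho)$.

Let $f_p:\mathbb R^k\to\{0,1\}^k$ be the indicator vector of the chosen colour, and let $\hat f_p(\nu)$ be its Hermite coefficients. Mehler's formula gives
$$F(p,p',r)=\sum_{\nu\in\mathbb N^k}r^\nu\,\hat f_p(\nu)\cdot\hat f_{p'}(\nu),\qquad\sum_\nu|\hat f_p(\nu)|^2=1.\tag{6}$$

**Lemma 5** (i) *$F$ is non-decreasing in each $r_a$. Raising $r_a$ by $d$ increases $F$ by at most $2\min(p_a,p'_a)$. If $r_a$ stays within $[-0.9,0.9]$, the increase is also at most $C(p_ap'_a)^{0.52}d$.*

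(ii) *Suppose that $-1<r_a\le0$ for all $a$. Let $X,Y$ be independent exponentials with mean 1, and put $t_a=t(p_aX)$, $t'_a=t(p'_aY)$. Then*
$$F=\sum_ap_ap'_a\,\mathbf E\Bigl(K_{r_a}(t_a,t'_a)\prod_{b\ne a}(1+\beta_b)\Bigr),\qquad\beta_b=e^{p_bX+p'_bY}\int_0^{r_b}\phi_r(t_b,t'_b)\,dr\in[-1,0].$$

**Proof** We use the standard identity that the derivative of $\Pr(G\le t,\,G'\le t')$ with respect to the correlation is $\phi_r(t,t')$. The opposite quadrant has the same derivative.

(i) Condition on all pairs except the $a$th. The first vertex takes colour $a$ if $G_a$ exceeds a threshold $\tau$, and otherwise takes some colour $b\ne a$. Define $\tau',b'$ likewise. The conditional probability of agreement is
$$\Pr(G_a>\tau,\,G'_a>\tau')+\mathbf 1_{b=b'}\Pr(G_a\le\tau,\,G'_a\le\tau').$$
This is non-decreasing in $r_a$, and its increase is at most twice that of the first term. The mean of the first term never exceeds $\min(p_a,p'_a)$.

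For $|r|\le0.9$ we have $\phi_r(\tau,\tau')\le Ce^{-(\tau^2+\tau'^2)/3.8}$. Now $\tau$ is distributed as $t(p_aX/(1-p_a))$, so (2) gives $\mathbf Ee^{-\tau^2/1.9}\le Cp_a^{1.04}$. Apply Cauchy–Schwarz.

(ii) The two clocks of colour $a$ have joint density $p_ap'_ae^{-p_aX-p'_aY}K_{r_a}(t_a,t'_a)$ at the point $(X,Y)$. The two clocks of colour $b$ exceed $X$ and $Y$, respectively, with probability $e^{-p_bX-p'_bY}(1+\beta_b)$. Multiply and integrate. $\square$

The heart of the analysis is the next lemma, whose proof occupies the latter part of the section.

**Lemma 6** *Let $\mu,\mu'$ be any two distributions on $[k]$, and define $p,p'$ and $\varrho$ as above. If $\varrho_a\le0.9$ for all $a$, then $F(p,p',-\varrho)\le N_k(-\sigma)$.*

**Proof of Theorem 2** Part (i) has been shown. For (iii), apply the expansion (6) to the $a$th coordinate alone. It shows that the covariance is at most $\max_b|r_b|$. By the definition of the vectors, this is at most $k\sum_b|y_{i,b}\cdot y_{j,b}|$.

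By (1), part (ii) asserts that $F(p,p',r)\le N_k(-\sigma)+\alpha_kq$.

*Suppose first that $q\le0.7$.* Put $g_a=\sqrt{\mu(a)\mu'(a)}$, so that $\sum g_a\le1$ and $\sum g_a^2=\eta$. Since $\mu(a)+\mu'(a)\le1+q_a$, we have $g_a\le0.85$, and hence $\eta\le0.85$. Cauchy–Schwarz gives $\sqrt{\Lambda_a\Lambda'_a}\ge(1-o(1))(1-\lambda+\lambda kg_a)$. Therefore $\varrho_a\le(1+o(1))\max(\eta,g_a)\le0.9$, and Lemma 6 applies.

Now raise the correlations from $-\varrho_a$ to $r_a$, one at a time. We have $\sqrt{p_ap'_a}\le2\sqrt{\Lambda_a\Lambda'_a}/k$, so $\sum_a\sqrt{p_ap'_a}\,d_a\le3q$. By Lemma 5(i), the colours with $r_a\le0.9$ increase $F$ by $o(q)$ in total.

If $r_a>0.9$ then $d_a>0.9$. The term involving $q$ in (5) is at most $0.7+o(1)$, so $\sqrt{\Lambda_a\Lambda'_a}\le C\lambda kq_a$. Such a colour increases $F$ by at most $2\sqrt{p_ap'_a}\le C\lambda q_a$. Altogether $F\le N_k(-\sigma)+o(q)$, which suffices.

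*Now suppose that $q>0.7$.* We show that $F\le q$, which also suffices. Call a colour *ordinary* if $\Lambda_a,\Lambda'_a\le2$. As $\langle|W|\rangle,\langle|W'|\rangle\le2c$, there are $O(ck)$ other colours, and they have mass $O(c)$ under both $p$ and $p'$. By (4) and Cauchy–Schwarz,
$$(1-\lambda)(1-1/k)+\lambda k\,y_a\cdot y'_a\le(1-1/k)\sqrt{\Lambda_a\Lambda'_a}.$$
Also $\sum_by_b\cdot y'_b=q-\eta$, and $\eta\ge\sum q_a^2\ge q^2/k$. Hence an ordinary colour satisfies
$$1-r_a\ge\tfrac12(1-\lambda)(1-1/k-q+\eta)\ge(1-q)/3.$$

Let $r(\tau)$ have entries $0.9^\tau$ at the ordinary colours and 1 elsewhere. Put
$$S(\tau)=\tfrac12\bigl(F(p,p,r(\tau))+F(p',p',r(\tau))\bigr).$$
By (6), $S$ is convex, $S(0)=1$, and $F(p,p',r(\tau))\le S(\tau)$. Starting from zero correlations, Lemma 5(i) gives
$$F(p,p,r(1))\le\sum_ap_a^2+C\sum_ap_a^{1.04}+O(c)=o(1),$$
and likewise for $p'$. Thus $S(\tau)\le1-\tau/2$ on $[0,1]$. For $\tau=2(1-q)$ we have $r\le r(\tau)$ coordinatewise, so $F(p,p',r)\le q$. $\square$

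It remains to prove Lemma 6. Write $F$ for $F(p,p',-\varrho)$, and put $T=sJ$ and
$$\psi(W)=\frac{(1+W)\theta(W)}{\sqrt{1+\kappa W}}.$$
The following quantities depend on the colour $a$, which we usually suppress:
$$A=(1+W)(1+W'),\qquad B=(1-\lambda)T+\lambda s\,xx',\qquad u=\varrho\,h(1/p)\,h(1/p'),$$
$$\delta=\psi(W)\psi(W')-1,\qquad\widehat W=\max(|W|,|W'|),\qquad\omega=\sqrt{(WW')_+}\,.$$
Directly from the definitions,
$$\langle A\rangle=1+c^2(J-1),\qquad\langle B\rangle=T,\qquad Au=B(1+\delta),\qquad\langle\omega^2\rangle\ge c^2(J-1).\tag{7}$$

To first order in the correlations, $kF$ is $\langle A\rangle-\langle Au\rangle$. The choice $c^2\approx s$ makes $\langle A\rangle-\langle B\rangle$ almost independent of $J$. The choice of $\kappa$ makes $\delta$ non-negative, and the surplus $\langle B\delta\rangle$ will pay for the terms of higher order.

**Lemma 7** (i) $\delta\ge C^{-1}\min(\widehat W^2,\widehat W^{1/2})$.

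(ii) *If $\widehat W\ge1$ then $\delta\ge\omega/C$.*

(iii) *If $J\ge1$ then $B\ge(1-o(1))(T+2c\omega^2)$. Moreover, with $\vartheta=\min(1,\theta(W)^2,\theta(W')^2)$,*
$$B\delta\ge(1-o(1))\,\vartheta\,\Bigl(T\omega^2-\frac{T^2}{4c}\min(\omega,2\omega^2)\Bigr)_+.$$

**Proof** By Lemma 3, $\theta$ is decreasing, $\frac12-o(1)\le\theta^2\le1+o(1)$, and the second derivative of $(1+W)^2\theta^2$ is $2\theta^2+O(1/L)$. The tangent to this function at 0 is $1+\kappa W$. Taylor's theorem therefore gives
$$\psi(W)^2\ge1+(1-o(1))\min(1,\theta(W)^2)\,\gamma(|W|),\qquad\text{where }\gamma(y)=\frac{y^2}{1+2y}.$$
This implies (i). It also implies $\psi(W)^2\ge(1+|W|)/C$, so that $1+\delta\ge\omega/C$. Together with (i), this gives (ii).

For $\gamma_1,\gamma_2\ge0$, the function $\tau\mapsto\sqrt{(1+\tau\gamma_1)(1+\tau\gamma_2)}$ is concave on $[0,1]$. Moreover $\ln(1+\gamma(y))$ is convex in $\ln y$, since its derivative $2y^2/((1+y)(1+2y))$ is increasing. These two facts give, in turn,
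$$\delta\ge(1-o(1))\,\vartheta\Bigl(\sqrt{(1+\gamma(|W|))(1+\gamma(|W'|))}-1\Bigr)\ge(1-o(1))\,\vartheta\,\gamma(\omega).$$

If $W,W'>0$ then $\omega^2\le c^2xx'$, and the bound on $B$ follows from $\lambda s\sim2c^3$. Otherwise $\omega\le c$, and it follows from $c^3=o(T)$. Finally, since $\omega(T-c\omega)\le T^2/4c$,
$$(T+2c\omega^2)\gamma(\omega)=T\omega^2-\omega(T-c\omega)\,\frac{2\omega^2}{1+2\omega}\ge T\omega^2-\frac{T^2}{4c}\min(\omega,2\omega^2).\qquad\square$$

Near the uniform marginals we need an estimate whose error vanishes there.

**Lemma 8** *If $J\le200$ and $\widehat W_a\le L^4$ for every $a$, then*
$$kF=kN_k(-\sigma J)+c^2(J-1)-\langle B\delta\rangle+O\bigl(k^{-1.9}\langle(1+xx')\widehat W^2\rangle\bigr).$$

**Proof** Put $R_a=k(\sigma J-\varrho_a)$ and $\Delta_a=\widehat W_a+|R_a|$. We first bound these quantities. Let $e=\lambda(xx'-J)$, so that $\langle e\rangle=0$ and
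$$R=k\sigma\bigl(J-(J+e)(\Lambda\Lambda')^{-1/2}\bigr).$$
The factor $(\Lambda\Lambda')^{-1/2}$ is bounded, and equals $1-\kappa(W+W')/2+O(\widehat W^2)$. Hence $R=O(\widehat W+|e|)$, $\langle R\rangle=O(\langle\widehat W^2+e^2\rangle)$ and $\langle\Delta\rangle=O(1)$. Since $\sqrt{xx'}$ lies between $x$ and $x'$, we have $c|\sqrt{xx'}-1|\le\widehat W$. So $\langle e^2\rangle\le\lambda^2\langle(xx'-1)^2\rangle\le C\langle(1+xx')\widehat W^2\rangle$. Altogether
$$|\langle R\rangle|+\langle\Delta^2\rangle\le C\langle(1+xx')\widehat W^2\rangle.\tag{8}$$

Now interpolate. For $0\le\tau\le1$ take rates $P_a/k$, $P'_a/k$ and correlations $r_a$, where
$$P_a=1+\tau W_a,\qquad P'_a=1+\tau W'_a,\qquad r_a=-\sigma J+\tau R_a/k.$$
The hypotheses give $x,x'=O(L^4/c)$, and so $-k^{-1/4}\le r_a\le0$ throughout. By Lemma 5(ii), $k$ times the agreement probability at time $\tau$ is
$$\bigl\langle PP'\bigl(1+r\,h(k/P)h(k/P')\bigr)\bigr\rangle+\mathbf EQ(\tau),\tag{9}$$
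where, with $K_a=K_{r_a}(t_a,t'_a)$ and $\Pi_a=\prod_{b\ne a}(1+\beta_b)$,
$$Q(\tau)=\bigl\langle PP'(K-1-r\,tt')+PP'K\,(\Pi-1)\bigr\rangle.$$
At $\tau=0$, expression (9) equals $kN_k(-\sigma J)$ and its first term is $1-T$. At $\tau=1$ it equals $kF$, and by (7) its first term is $1+c^2(J-1)-T-\langle B\delta\rangle$. So it remains to bound $\mathbf E|Q(1)-Q(0)|$.

Write $f\lesssim g$ if, for each fixed $\epsilon>0$ and large $k$,
$$|f|\le C_\epsilon\,k^\epsilon(XY)^{-\epsilon}e^{\epsilon(X+Y)}g.$$
Call a function of $(P_a,P'_a,r_a)$, depending also on $X,Y$, *tame* if it and its partial derivatives of order at most two are $\lesssim1$ along the path.

By (2) and (3), $t_a$ and $t'_a$ are tame, and $\phi(t_a),\phi(t'_a)\lesssim1/k$. For small $|r|$, each derivative of $K_r(t,t')$ is bounded by a polynomial in $t,t'$ times $\exp(C|r|(t^2+t'^2))$. Using Taylor's formula in $r$ with integral remainder, we conclude that
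$$PP'K,\qquad PP'(K-1-r\,tt')/r^2,\qquad k^2\beta/r$$
are all tame.

Let dots denote derivatives in $\tau$. We have $r_a\lesssim(1+\Delta_a)/k$ and $|\dot r_a|\le\Delta_a/k$, while the velocities of all three variables are $\lesssim\min(1,\Delta_a)$. Since $(1+\Delta)\min(1,\Delta)\le2\Delta$, the product rule gives the following bounds.

- The second derivative of $PP'(K-1-r\,tt')$ is $\lesssim\Delta^2/k^2$.
- For $\ell=0,1,2$, the $\ell$th derivative of $PP'K$ is $\lesssim\Delta^\ell$.
- $\beta\lesssim(1+\Delta)/k^3$, $\ \dot\beta\lesssim\Delta/k^3$ and $\ddot\beta\lesssim\Delta^2/k^3$.

The factors of $\Pi_a$ lie in $[0,1]$, so
$$\Pi_a-1\lesssim k^{-2},\qquad\dot\Pi_a\lesssim k^{-2}\langle\Delta\rangle,\qquad\ddot\Pi_a\lesssim k^{-2}\langle\Delta^2\rangle.$$
Consequently $\ddot Q\lesssim k^{-2}\langle\Delta^2\rangle$.

For fixed $X,Y$, the quantity $Q$ is a smooth function of $3k$ variables that is symmetric in the colours. Its derivative at the symmetric point $\tau=0$ is therefore unchanged if $(W,W',R)$ is replaced by its average $(0,0,\langle R\rangle)$. At that point $r_a=O(1/k)$, and the same estimates give $\dot Q(0)\lesssim k^{-2}|\langle R\rangle|$. Take $\epsilon=0.1$, apply Taylor's theorem, average over $X,Y$, and use (8). $\square$

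We also need Lemma 5 of [6]. It states that $N_k(\varrho)=\sum_\ell a_\ell\varrho^\ell$ on $[-1,1]$, with $a_\ell\ge0$, $\sum a_\ell=1$ and
$$a_0=\frac1k,\qquad a_1=\frac L{k-1},\qquad a_2=\frac{k\,(\mathbf EM_k^2-1)^2}{2(k-1)(k-2)}.$$
Thus $ka_1\sigma=s+o(s^2)$ and $ka_2\sigma^2\sim s^2/2$. For $0\le J\le200$ it follows that
$$kN_k(-\sigma J)-kN_k(-\sigma)=-s(J-1)+\tfrac12s^2(J^2-1)+o(s^2|J-1|),\tag{10}$$
since the terms with $\ell\ge3$ contribute $O(k^{-2}|J-1|)$. Taking $J=0$,
$$kN_k(-\sigma)=1-s+(\tfrac12+o(1))s^2.\tag{11}$$

**Proof of Lemma 6** There are three cases.

*Case 1: $J\le200$ and $\widehat W_a\le L^4$ for all $a$.* Put $\Gamma=\langle B\delta\rangle\ge0$. Here $\delta\ge\widehat W^2/(CL^6)$ by Lemma 7(i), and $B\ge sJ/2+k^{-1.5}xx'$. So the error in Lemma 8 is $o(\Gamma)$ when $J\ge\frac12$.

When $J<\frac12$ the error is $o(\Gamma)+O(k^{-1.9}\langle\widehat W^2\rangle)$. The last term is $o(s^2|J-1|)$, because $\langle\widehat W^2\rangle\le4cL^4$. In both situations, Lemma 8, (10) and $c^2=s-s^2/4$ give
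$$kF-kN_k(-\sigma)=s^2(J-1)\bigl(\tfrac J2+\tfrac14+o(1)\bigr)-(1-o(1))\Gamma.\tag{12}$$

This is at most zero if $J\le1$. If $J>1$, apply Lemma 7(iii), noting that $\vartheta=1-o(1)$ and $T=o(c)$. With (7) it yields
$$\Gamma\ge(1-o(1))\,T\langle\omega^2\rangle\ge(1-o(1))\,s^2J(J-1).$$
As $J/2+1/4\le3J/4$, expression (12) is again at most zero.

In the other two cases a cruder bound will do. By Lemmas 5(ii) and 3(iii),
$$kF\le\langle Ae^{-u}\rangle.\tag{13}$$

*Case 2: $J\le k^{0.76}$, and Case 1 does not apply.* Put $u_0=k^{-0.1}$, so that $T+c=o(u_0)$. Let $H=\min(B\delta,\,Au_0/4)\ge0$. We claim that every colour satisfies
$$A(1-e^{-u})-B\ge(1-o(1))H-(\tfrac12+o(1))\,B\,(T+Cc^3).\tag{14}$$

- If $\widehat W\le1/L$, then $A$ and $1+\delta$ are $1+o(1)$. The left side is at least $Au-Au^2/2-B=B\delta-(\frac12+o(1))B^2$. Moreover $B\le T+Cc(c+\widehat W)^2\le T+Cc^3+Cc\delta$, by Lemma 7(i).
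- If $\widehat W>1/L$ and $u\le u_0$, then $\delta\ge1/(CL^2)$. The left side is at least $B(1+\delta)(1-u_0)-B=(1-o(1))B\delta$.
- If $u>u_0$, note that $A\ge(1-c)^2$ and $A\ge c^2xx'$, so $B/A=O(T+c)$. The left side is at least $Au_0/2-B\ge Au_0/4$.

This proves (14). Averaging it, and using (7) and (13), we obtain
$$kF\le1-s+\tfrac14s^2(1-J)+\tfrac12T^2+o(s^2+T^2)-(1-o(1))\langle H\rangle.\tag{15}$$

If $J\le\frac12$, the right side is at most $1-s+(\frac14+o(1))s^2$, which is less than (11).

If $\frac12<J\le200$, then some colour has $\widehat W>L^4$. By Lemma 7(i) that colour has $H\ge sL^2/C$, so $\langle H\rangle\ge Ls^2/C$. This outweighs the terms of order $s^2$ in (15).

Suppose finally that $J>200$. Call a colour *heavy* if $\max(\mu(a),\mu'(a))>k^{-0.22}$. A colour that is not heavy has $p,p'\le k^{-0.72+o(1)}$, and so $\vartheta\ge0.72-o(1)$ in Lemma 7(iii). A heavy colour has $\widehat W\ge1$, so Lemma 7 and the arithmetic–geometric mean inequality give
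$$B\delta\ge c\omega^3/C\ge T\omega^2-CT^2\omega/c.$$
Also $Au_0/4\ge T\omega^2$ for every colour, since $A\ge\omega^2$. Hence
$$H\ge0.71\Bigl(T\omega^2-\frac{T^2}{4c}\min(\omega,2\omega^2)\Bigr)-\frac{CT^2}c\,\omega\,\mathbf 1_{\rm heavy}.$$

We average the three terms. By (7), $\langle\omega^2\rangle\ge(0.995-o(1))T$. We have $\omega\le c\sqrt{xx'}$ unless $W,W'$ are both negative, in which case $\omega\le c$. So $\langle\min(\omega,2\omega^2)\rangle\le c+2c^2$. There are at most $2k^{0.22}$ heavy colours, so with $g_a=\sqrt{\mu(a)\mu'(a)}$,
$$\langle\omega\mathbf 1_{\rm heavy}\rangle\le c\sum_{a\text{ heavy}}g_a\le c\sqrt{2k^{0.22}\eta}=o(c).$$
It follows that $\langle H\rangle\ge(0.71\times0.745-o(1))T^2\ge0.52\,T^2$. Now (15) gives $kF\le1-s$, which is less than (11).

*Case 3: $J>k^{0.76}$, that is, $\eta>k^{-0.24}$.* We have $A\le1+c(x+x')+c^2xx'$ and $c^2k\le L$. So (13) gives
$$kF\le\langle e^{-u}\rangle+2c+L\sum_ag_a^2e^{-u_a}.\tag{16}$$
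Since $u\ge B/A\ge T(1-\lambda-|W|-|W'|)$ and $L\eta\le T\le2L$,
$$\langle e^{-u}\rangle\le e^{-T}+\langle(T-u)_+\rangle\le e^{-L\eta}+O(cL).$$

Colours with $\min(\mu(a),\mu'(a))\le k^{-0.49}$ contribute at most $2Lk^{-0.49}$ to the last term of (16). Consider any other colour. It has $\Lambda\le(1+k^{-0.01})\lambda x$, and likewise for $\Lambda'$, so $\varrho\ge(1-k^{-0.01})g$. It also has $p\le2c\mu(a)$. By Lemma 3(i),
$$2\ln(1/c)=\ln k-\ln L+O(1)=\tfrac12L-\tfrac12\ln L+O(1),$$
and therefore
$$h(1/p)^2\ge L_0+2\ln(1/\mu(a)),\qquad\text{where }L_0=\tfrac12L-\tfrac32\ln L-C.$$
Multiplying by the corresponding bound for $p'$,
$$h(1/p)h(1/p')\ge\sqrt{L_0^2+4L_0\ln(1/g)}.$$

Put $L_1=L/2+1$. If $g\le L^{-0.9}$, the right side is at least $L_0+1.7\ln L\ge L_1+1$, and so $u\ge L_1g$. If $g>L^{-0.9}$, then $u\ge L^{0.1}/3$. In either event
$$L_1g\,e^{-u}\le f(L_1g),$$
where $f(y)=ye^{-y}$ for $y\le1$ and $f(y)=1/e$ for $y\ge1$. The function $f$ is concave with $f(0)=0$. As $\sum g_a\le1$ and $\sum g_a^2=\eta$, Jensen's inequality gives $\sum g_af(L_1g_a)\le f(L_1\eta)$. Writing $y=L\eta/2$, we obtain from (16)
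$$kF\le e^{-2y}+\frac L{L_1}f(L_1\eta)+O(Lk^{-0.49}).$$

If $L_1\eta\ge1$, this is at most $e^{-2}+2/e+o(1)<0.9$. Otherwise $y<1$, and the first two terms are $e^{-2y}+2ye^{-y}e^{-\eta}$. The inequality $y\le\sinh y$ says that $e^{-2y}+2ye^{-y}\le1$. Hence
$$kF\le1-2ye^{-y}(1-e^{-\eta})+O(Lk^{-0.49})\le1-L\eta^2/6+O(Lk^{-0.49}).$$
Since $\eta^2>k^{-0.48}$, in both situations $kF\le1-s$, which is less than (11). $\square$

## 3 MAX k-SECTION

With indicator variables $X_{i,a}$, the problem becomes

$$\begin{array}{lll}\mathrm{IP_S}:&\text{maximise}&\sum_{i<j}w_{ij}\bigl(1-\sum_aX_{i,a}X_{j,a}\bigr)\\&\text{subject to}&\sum_aX_{i,a}=1,\quad\forall i\\&&\sum_iX_{i,a}=n/k,\quad\forall a\\&&X_{i,a}\in\{0,1\}.\end{array}$$

We use the following standard properties of level $\ell+2$ of the Lasserre hierarchy for $\mathrm{IP_S}$; see [3, 16]. The relaxation can be solved in time $(nk)^{O(\ell)}$. A solution provides consistent distributions on the colourings of all sets of at most $\ell+2$ vertices, and has value at least $w(\chi^*)$. Conditioning on any colouring of at most $\ell$ vertices that has positive probability leaves a pairwise solution with
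$$\sum_i\mu_i(a)=n/k\qquad\text{for all }a.\tag{17}$$

**k-SECT**

Step 1. Solve level $\ell+2$ of the hierarchy for $\mathrm{IP_S}$.

Step 2. Choose $t$ uniformly from $\{0,\dots,\ell-1\}$, and choose $t$ vertices uniformly and independently. Sample their colours from their joint distribution, and condition on the outcome.

Step 3. Apply AFFINE-CUT to the resulting pairwise solution, obtaining colour classes $S_1,\dots,S_k$.

Step 4. From each class with more than $n/k$ vertices remove a uniformly random subset of the excess size. Use the removed vertices to fill the other classes.

**Proof of Theorem 1** Step 2 preserves the value $\sum w_{ij}(1-q_{ij})$ in expectation. By Theorem 2(ii), the colouring of Step 3 therefore has expected weight at least $\alpha_kw(\chi^*)$.

We bound the damage done in Step 4, following [16]. Let $H_t$ be the mean entropy of the colour of a random vertex, given the colours of $t$ random vertices. The mean conditional mutual information between the colours of two random vertices is $H_t-H_{t+1}$, whose average over $t$ is at most $(\ln k)/\ell$. By Pinsker's inequality, the solution produced in Step 2 satisfies
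$$\mathbf E\,\frac1{n^2}\sum_{i,j}\sum_b|y_{i,b}\cdot y_{j,b}|\le\sqrt{\frac{2\ln k}\ell}.\tag{18}$$

Whatever the outcome of Step 2, the conditional mean of $|S_a|$ is $n/k$, by (17) and Theorem 2(i). Theorem 2(iii) and (18) then give
$$\mathbf E\Bigl(\frac{|S_a|}n-\frac1k\Bigr)^2\le\frac1n+k\sqrt{\frac{2\ln k}\ell}=:\xi^2.$$

Given the classes, Step 4 moves any particular vertex with probability at most $k\sum_a\bigl||S_a|/n-1/k\bigr|$. The mean of this bound is at most $k^2\xi$. A random $k$-section shows that $w(\chi^*)\ge\frac12\sum_{i<j}w_{ij}$. So the expected loss in Step 4 is at most $4k^2\xi\,w(\chi^*)$.

This is at most $\varepsilon w(\chi^*)$ once $\ell$ and $n$ exceed a suitable polynomial in $k/\varepsilon$. Smaller instances are solved by enumeration. $\square$

Theorem 2 does not depend on the source of the marginals, so it copes with other constraints as well. In the language of the antiferromagnetic Potts model, the precoloured vertices below are an arbitrary boundary condition.

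**Corollary 9** *Fix $k\ge k_0$, an integer $m\ge0$ and $\varepsilon>0$. Suppose we are given $m$ disjoint groups of vertices, each of size divisible by $k$ and each to be divided equally among the colours. Suppose also that any number of the remaining vertices have prescribed colours. Then a feasible colouring of expected weight at least $\alpha_k-\varepsilon$ times the constrained optimum can be found in polynomial time.*

**Proof** Groups smaller than a suitable polynomial in $km/\varepsilon$ may be treated as precoloured, by trying all their balanced colourings. Replace the balance equations of $\mathrm{IP_S}$ by those of the remaining groups, and add the prescribed colours. In Step 2 draw each vertex uniformly from a uniformly chosen group, omitting the step if no groups remain. Then (18) holds within each group, with an extra factor $m^2$. After Step 3 give the precoloured vertices their prescribed colours, and carry out Step 4 within each group.

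An edge with both ends precoloured contributes exactly its value in the relaxation. If $i$ has prescribed colour $a$ and $j$ is not precoloured, then $q_{ij}=\mu_j(a)$. Before Step 4 the two ends agree with probability
$$(1-c)/k+cq_{ij}\le N_k(-\sigma)+\alpha_kq_{ij},$$
by (11) and $s\le c\le\alpha_k$. All other edges are covered by Theorem 2(ii).

Step 4 affects only edges with an end that is not precoloured, and a random feasible colouring cuts at least half of their weight in expectation. The loss is therefore bounded as before. $\square$

We close with a remark on small $k$. Our procedure leaves little freedom in the choice of $c$. Two vertices whose marginals are concentrated on different colours agree with probability $(1-c^2)/k$, which by (11) forces $c^2\ge s-(\frac12+o(1))s^2$. In the other direction, the argument of Case 1 requires $c^2\le s+o(s^2)$. The room between these bounds comes from the quadratic term in the Frieze–Jerrum expansion of $N_k$. That term is positive for every $k\ge3$ and absent for $k=2$, where [4] shows that the method must fail. This suggests that Theorem 1 may hold for all $k\ge3$, but our estimates do not decide any value below $k_0$.
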